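# Weight decay pays for irrelevant covariates: one-step versus two-step learning of marked point processes

Claude

*Autonomous unpublished manuscript*

*Summary.* A marked point process with covariates can be learned by one network for all type–mark pairs, or by separate networks for types and marks, each given only its own covariates. Gyotoku, Muni Toke and Yoshida found by simulation that the second method is better. We prove a polynomial gap between the two for ReLU networks of fixed depth and unrestricted width, regularized by weight decay or the path norm.

Let each log-ratio be $\beta$-Hölder in at most $q<d$ of the $d$ covariates, with $\beta$ below an explicit threshold. The two-step prediction error is at most $T^{-2\beta/(2\beta+q)}$. For a suitable fixed truth, the best-tuned one-step estimator has error $T^{-2\beta/(2\beta+q^*)}$, with an explicit $q^*>q$. With two or more hidden layers these exponents require $q,d\ne2$, and a gap is still proved for $q=2$. With one hidden layer and weight decay, even a quadratic in one covariate gives a gap: $T^{-4/5}$ against the exact rate $T^{-10(d+3)/(17d+33)}$.

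All rates hold up to logarithms. They concern geometrically mixing, nondegenerate covariates on a cube, bounded global near-minimizers, and norms below the level at which the fit memorizes the data.

## 1 Marked point process with covariates and weight decay

On a filtered probability space satisfying the usual conditions, let $N^{i,k}$ count the events of type $i\in\mathbb I$ with mark $k\in\mathbb K_i$. All index sets are finite and have at least two elements. The processes have no common jumps, and their intensities are
$$\lambda_0(t)\,\lambda^i(X_t)\,p_i^k(Y^i_t),\qquad \sum_k p_i^k=1. \tag{1.1}$$
The baseline $\lambda_0$ is unobserved and may be random. The covariates $X$ and $Y^i$ are known subvectors of a predictable process $Z$ with values in $Q=[0,1]^d$. The largest of their dimensions is $q$. We observe $(Z,N)$ on $[0,T]$ and estimate the probabilities of the pairs $(i,k)$ given $Z$.

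This is the marked ratio model of Muni Toke and Yoshida [10] for limit order books. Gyotoku, Muni Toke and Yoshida [6] fitted it by deep learning in two ways. The *one-step* method gives $Z$ to a single network. The *two-step* method uses one network in $X$ for the type and one network in each $Y^i$ for the mark. In their simulation the two-step method was clearly better, and enlarging the one-step network did not close the gap.

Their theory does not distinguish the methods. It uses the sparse networks of Schmidt-Hieber [16], which adapt to compositional structure and give the $q$-dimensional rate in both cases. The related results of Yara and Terada [20] also control the number of parameters. We ask what happens when the size of the weights is controlled instead, as it commonly is in practice.

For one hidden layer, Bach [2] proved upper bounds whose exponents depend only on the number of relevant variables. Parhi and Nowak [13] and Yang and Zhou [19] obtained nearly minimax rates over full-dimensional classes. Jiao, Wang and Yang [7] gave upper bounds for deep networks. Ardeshir, Hsu and Sanford [1] showed that minimum-norm interpolants of one-dimensional targets can be multivariate, and Parkinson, Ongie and Willett [14] showed that extra linear layers favor low-dimensional structure. These works do not determine the error of the best-tuned estimator at a low-dimensional truth.

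We determine it, and it is polynomially worse than the $q$-dimensional rate. A norm budget large enough to approximate the truth can also be spent on noise in the irrelevant directions, and we prove that every near-minimizer spends it in that way.

Section 2 gives two-sided error bounds that are not specific to networks. Section 3 applies them to deep learning, and Section 4 compares the two methods. Section 5 contains the remaining proofs.

## 2 Two-sided bounds for the error

Both methods are built from the following ratio problem. Counting processes $N^0,\dots,N^m$ without common jumps have intensities
$$\Lambda_t\,\pi^c(f^*(Z_t)),\qquad \pi^c(y)=\frac{e^{y_c}}{\sum_{c'=0}^m e^{y_{c'}}},\qquad y\in\mathbb R^m,\quad y_0=0 .$$
We take the period as the unit of time, let $T\in\mathbb N$, and assume throughout:

**[M]** $(Z,\Lambda)$ is predictable, periodically stationary and geometrically $\alpha$-mixing, and $\Lambda$ is bounded. The measure $\mu(A)=E\int_0^1\Lambda_t1_A(Z_t)\,dt$ has a density on $Q$ that is bounded above and away from zero.

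Fix $F\ge\|f^*\|_\infty+1$. The contrast and the prediction error are
$$\Psi_T(f)=-\sum_c\int_0^T\log\pi^c(f(Z_t))\,dN^c_t,\qquad R(f)=\int U_f\,d\mu ,$$
where $U_f=\sum_c\pi^c(f^*)\log\{\pi^c(f^*)/\pi^c(f)\}$. The risk used in [6] is $E[R(\hat f)]$. For $\|f\|_\infty\le F$ we have $R(f)\asymp\|f-f^*\|_2^2$, the norm being that of $L^2(Q)$. The empirical counterpart of $\mu$ is
$$\mu_T(w)=T^{-1}\sum_c\int_0^Tw(Z_t)\,dN^c_t .$$

Let $\mathfrak N(B)=B\,\mathfrak N(1)$ be an increasing family of classes of functions $Q\to\mathbb R^m$ that contain $0$. Put $\mathfrak F(B)=\{f\in\mathfrak N(B):\|f\|_\infty\le F\}$. A **fit of radius $B$** is any $\hat f\in\mathfrak F(B)$ with
$$\Psi_T(\hat f)\le\inf_{\mathfrak F(B)}\Psi_T+1 .$$

Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $|\psi|\le1$. For $\gamma\in(0,2)$ consider three conditions.

**[A1]** For $B\ge1\ge\epsilon$, the logarithm of the $\epsilon$-covering number of $\mathfrak F(B)$ in the sup norm is at most $C(B/\epsilon)^\gamma\log^C(2B/\epsilon)$.

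**[A2]** $\mathfrak N(1)+\mathfrak N(1)\subset\mathfrak N(C_0)$.

**[A3]** For all $n\ge2$ and all signs $\varsigma_j$, the function $e_1\sum_{j\in\{0,\dots,n-1\}^d}\varsigma_j\psi(nz-j)$ belongs to $\mathfrak N(Cn^{d/\gamma}\log^Cn)$.

We write $x\lessapprox y$ for $x\le C(\log T)^Cy$, and $x\approx y$ if both directions hold. Constants never depend on $T$, the radius or the fit. "With high probability" means on events whose probability tends to one. Fix $\eta\in(0,1/\gamma)$ and set
$$a(B)=\inf_{f\in\mathfrak N(B)}\|f-f^*\|_\infty,\qquad \delta_B=(B^\gamma/T)^{1/(2+\gamma)},\qquad B_T=T^{1/\gamma-\eta}.$$

**Theorem 2.1.** *Assume [A1]–[A3]. There is a constant $K_0$ such that, with high probability, the following hold simultaneously for all radii $B$ and all fits $\hat f$ of radius $B$.*

*(i) If $1\le B\le B_T$, then $R(\hat f)\lessapprox a(B)^2+\delta_B^2$. This part needs only [A1].*

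*(ii) If $1\le B\le B_T$ and $a(B/K_0)\le\delta_B(\log T)^{-K_0}$, then $R(\hat f)\gtrapprox\delta_B^2$.*

*(iii) If the condition in (ii) holds at $B_T$, then $\mu_T(|\hat f-f^*|)\gtrapprox T^{-\eta}$ for every $B\ge B_T$.*

Part (i) is an oracle inequality of the usual kind. Part (ii) says that its complexity term is actually paid, however simple $f^*$ is. Part (iii) says that beyond $B_T$ the fit follows the noise at the observed events.

## 3 Application to deep learning

Fix the number $L\ge1$ of hidden layers. With $\sigma(x)=\max(x,0)$ and $\sigma_v(x)=\sigma(x-v)$, consider networks
$$f(z)=W_L\sigma_{v_L}W_{L-1}\cdots\sigma_{v_1}W_0z-v_{L+1}$$
with arbitrary widths and unpenalized shifts. The *weight-decay cost* is $\prod_l\|W_l\|_F$. The *path cost* is $\mathbf 1^\top|W_L|\cdots|W_0|\mathbf 1$, with entrywise absolute values. For either cost, $\mathfrak N(B)$ is now the uniform closure on $Q$ of the networks of cost at most $B$, and $\kappa(f)=\inf\{B:f\in\mathfrak N(B)\}$.

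Rescaling the layers shows that the least value of $\sum_l\|W_l\|_F^2$ at cost $B$ is $(L+1)B^{2/(L+1)}$. Hence a network that minimizes $\Psi_T+\lambda\sum_l\|W_l\|_F^2$ within $1$, subject to $\|f\|_\infty\le F$, is a fit whose radius is its own cost. The same holds for the path penalty. Placing balanced networks in parallel gives, for both costs,
$$\kappa\Big(\sum_jf_j\Big)^{2/(L+1)}\le\sum_j\kappa(f_j)^{2/(L+1)} . \tag{3.1}$$

Define
$$\gamma_0=\frac12,\qquad \gamma_l=\frac{2d}{d+4-2\gamma_{l-1}},\qquad s_l=\frac d{\gamma_l}.$$
Put $\gamma(d)=\gamma_{L\wedge2}$ for weight decay, $\gamma(d)=\gamma_L$ for the path cost, and $s(d)=d/\gamma(d)$. In particular,
$$s_1=\frac{d+3}2,\qquad s_2=\frac d2+\frac6{d+3}.$$
By induction, $\gamma_l<2$ and $s_l\ge2$. Also $\gamma_l$ is nondecreasing in $l$ and, for $l\ge1$, strictly increasing in $d$. We call a dimension $d$ **regular** if $L=1$ or $d\ne2$.

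We use the following estimates as tools.

**Proposition 3.1.** *(a) If $d$ is regular, the scalar functions $g\in\mathfrak N(1)$ with $|g(0)|\le\sqrt d$ have sup-norm entropy at most $C\epsilon^{-\gamma(d)}\log^C(2/\epsilon)$ for $\epsilon\le1$. For $d=2$ the bound holds with exponent $1$ in place of $\gamma(d)$.*

*(b) For every $d$, a real $2\pi$-periodic trigonometric polynomial $g$ of degree at most $n$ in each variable satisfies $\kappa(g)\le Cn^{s(d)}\log^C(2n)\|g\|_\infty$.*

For $L=1$, estimates of this kind are known [2, 8, 18]. For deep networks, Nakhleh and Nowak [11] place the entropy exponent between $2d/(d+3)$ and $2$, and [21] shows that a second hidden layer can improve approximation. Our argument needs matching exponents, so we include a proof.

To allow any tuning rule, including one that knows $f^*$, take $\gamma=\gamma(d)$ and define
$$\underline R_T=\inf\{R(\hat f):\ \hat f\text{ is a fit of some radius }B\le B_T\}.$$

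**Theorem 3.2.** *Let $q\le d$ both be regular and let $0<\beta<s(q)$. Suppose that $f^*$ is a $\beta$-Hölder function of $q$ coordinates. With high probability, all fits of all radii $1\le B\le B_T$ satisfy*
$$R(\hat f)\lessapprox B^{-2\beta/(s(q)-\beta)}+(B^{\gamma(d)}/T)^{2/(2+\gamma(d))}. \tag{3.2}$$
*There is a $\beta$-Hölder function $g$ of these coordinates, independent of $T$, such that the reverse inequality also holds whenever $f^*_c-f^*_{c'}-g$ is constant for some $c,c'$. In that case, if $\eta$ is small enough, then with high probability*
$$\underline R_T\approx T^{-2\beta/(2\beta+q^*)},\qquad q^*=q\,\frac{\gamma(d)}{\gamma(q)}. \tag{3.3}$$
*In particular, $q^*>q$ whenever $d>q$.*

The function $g$ is rough, whereas most of the functions simulated in [6] are smooth. The next theorem shows that smoothness does not remove the loss.

**Theorem 3.3.** *Let $L=1$ and $d\ge2$, and use weight decay. Let $f^*(z)=b^*+v\,z_1^2/2$, where $b^*,v\in\mathbb R^m$ and $|v|=1$. With high probability,*
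$$\underline R_T\approx T^{-\frac{10(d+3)}{17d+33}} .$$

A network given only $z_1$ attains $T^{-4/5}$. One irrelevant input lowers the exponent to $50/67$, and two lower it to $5/7$. The mechanism is that tilting a neuron by an angle $\vartheta$ towards the irrelevant inputs costs only $O(\vartheta^2)$ in norm.

**Remark 3.4.**

(i) For $L=1$, $q^*=d(q+3)/(d+3)$, which tends to $q+3$ as $d\to\infty$. For weight decay with $L\ge2$, $q^*$ does not depend on $L$ and tends to $q+12/(q+3)$.

(ii) Functions of $q$ coordinates form the simplest composition class. So the sparsity constraint in [6, 16] cannot be replaced by either norm constraint, at fixed depth and with $B\le B_T$, without losing the rate.

(iii) For $B>B_T$ we prove only the in-sample bound of Theorem 2.1(iii). We do not treat narrow networks, growing depth or the dynamics of an optimizer.

## 4 The marked ratio model

Return to (1.1), and assume [M] with $\Lambda_t=\lambda_0(t)\sum_i\lambda^i(X_t)$. The one-step method is the ratio problem for all pairs $(i,k)$ with input $Z$. Its best-tuned error is $\underline R_T$.

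The two-step method solves the ratio problem for the processes $\sum_kN^{i,k}$ with input $X$. For each $i$ it then solves the problem for $(N^{i,k})_k$ with input $Y^i$. Let $R_T^{(2)}$ be the prediction error of the product of the fitted probabilities. Both methods use the same depth and cost, and $F$ exceeds the sup norm of every true logit vector by at least one.

**Theorem 4.1.** *Let $d$ be regular and $q<d$. Suppose that $\log(\lambda^i/\lambda^0)$ and $\log(p_i^k/p_i^0)$ are $\beta$-Hölder. For small $\eta$ and suitable deterministic radii in the two-step method, the following hold with high probability.*

*(i) If $q$ is regular and $\beta<s(q)$, then $R^{(2)}_T\lessapprox T^{-2\beta/(2\beta+q)}$ for every such model, while $\underline R_T\approx T^{-2\beta/(2\beta+q^*)}$ for a fixed choice of $(\lambda^i,p_i^k)$.*

*(ii) If $q=2$, $L\ge2$ and $\beta<2$, then $R^{(2)}_T\lessapprox T^{-2\beta/(2\beta+11/5)}$ for every such model, while $\underline R_T\gtrapprox T^{-2\beta/(2\beta+12/5)}$ for a fixed choice.*

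*(iii) If $q=L=1$ and weight decay is used, there is a choice with quadratic log-ratios for which $R^{(2)}_T\lessapprox T^{-4/5}$ and $\underline R_T\approx T^{-10(d+3)/(17d+33)}$.*

*Proof.* Each subproblem of the two-step method satisfies [M]. By the chain rule for the Kullback–Leibler divergence, $R^{(2)}_T$ is the sum of their errors.

Consider a subproblem of input dimension $d'\le q$. Let $\gamma'=\gamma(d')$ if $d'$ is regular, and $\gamma'=1$ otherwise. Theorem 2.1(i) and (5.4) below give the rate $T^{-2/(2+x)}$, where
$$x=\gamma'\max\{1,s(d')/\beta\}.$$
In case (i), $x\le q/\beta$. For regular $d'$ this follows from $\gamma(d')\le\gamma(q)<q/\beta$. Otherwise $q\ge3$, and we use $s(2)\le11/5$ and $1\le\gamma(q)<q/\beta$. In case (ii), $x\le11/(5\beta)$. In case (iii) we may take $\beta=2$, so $x=1/2$.

For the one-step bound in (i), set one log-ratio with $q$ arguments equal to the function $g$ of Theorem 3.2, and set the others to zero. Up to a constant, $g$ is then a difference of two one-step logits.

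For (ii), do the same with the function $g$ of a single coordinate. Its effective dimension is $2\gamma(d)\ge12/5$.

For (iii), take $\log(\lambda^1/\lambda^0)=(\#\mathbb K_1)^{-1/2}x^2/2$, set the other log-ratios to zero, and apply Theorem 3.3. ∎

The simulation in [6] has $(q,d)=(2,3)$. For these dimensions Theorem 4.1 gives a polynomial gap at every depth. That simulation uses finite widths and unbounded covariates, so the theorem identifies a mechanism for its finding and does not predict its slopes.

## 5 Basic estimates and proofs

### 5.1 Preparations

For a bounded function $u(z,c)$ put $S(u)=\sum_c\int_0^Tu(Z_t,c)\,dN^c_t$ and $\|u\|_2^2=\sum_c\int_Qu(z,c)^2dz$.

**Lemma 5.1.** *For $x\ge1$ and $T\ge3$, with probability at least $1-Ce^{-x}$,*
$$|S(u)-ES(u)|\le C(\log T)^2\big(\sqrt{Tx}\,\|u\|_2+x\|u\|_\infty\big).$$

*Proof.* We use Theorem 2 of [9]. For centered, uniformly bounded, geometrically $\alpha$-mixing variables $\xi_j$, it gives
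$$P\Big[\Big|\sum_{j\le T}\xi_j\Big|\ge y\Big]\le2\exp\Big(-\frac{cy^2}{v^2T+1+y\log^2T}\Big),$$
where $v^2=\sup_i\{\operatorname{Var}\xi_i+2\sum_{j>i}|\operatorname{Cov}(\xi_i,\xi_j)|\}$.

Let $\|u\|_\infty=1$. Take for $\xi_j$ the centered increments, over unit intervals, of either the compensator of $S(u)$ or the predictable variation of its martingale part. In both cases $|\operatorname{Cov}(\xi_i,\xi_{i+k})|\le C\min(\|u\|_2^2,e^{-ck})$. Therefore $v^2\le C(\|u\|_2^2\log T+T^{-1})$.

This controls the compensator. It also bounds the predictable variation by $V=C(\log T)^2(T\|u\|_2^2+x)$ with probability at least $1-2e^{-x}$. The martingale part has jumps at most $1$. The probability that its modulus exceeds $y$ while its predictable variation is at most $V$ is at most $2\exp\{-y^2/(2V+2y/3)\}$ [17, p. 899]. ∎

In particular, $\mu_T(1)\le C$ with high probability. Write $\pi=(\pi^1,\dots,\pi^m)$ and $e_0=0$, and define
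$$\ell(f)=\frac{\Psi_T(f^*)-\Psi_T(f)}T,\qquad M(w)=\frac1T\sum_c\int_0^Tw(Z_t)\cdot\{e_c-\pi(f^*(Z_t))\}\,dN^c_t .$$
The integral defining $M(w)$ has compensator zero, and $E\ell(f)=-R(f)$. Direct calculation gives
$$\ell(f)=M(f-f^*)-\mu_T(U_f),\qquad 0\le U_f\le\tfrac12|f-f^*|^2 . \tag{5.1}$$
Consequently,
$$\ell(f_0+w)\ge\ell(f_0)+M(w)-\mu_T(|w|^2)-\mu_T(|f_0-f^*|^2). \tag{5.2}$$

### 5.2 Upper and lower estimates of the likelihood gain

**Lemma 5.2.** *Assume [A1] and put $c_\gamma=\min(\gamma,1-\gamma/2)$. With high probability, for all $1\le B\le B_T$ and $f\in\mathfrak F(B)$,*
$$|\ell(f)+R(f)|\lessapprox\|f-f^*\|_2^{1-\gamma/2}\delta_B^{1+\gamma/2}+\delta_B^{2+c_\gamma}. \tag{5.3}$$

*Proof.* It suffices to treat the sets $\{f\in\mathfrak F(B):\|f-f^*\|_2\le\delta\}$ for dyadic $B$ and dyadic $\delta\ge\delta_B^2$. Choose sup-norm nets inside such a set at dyadic scales $\epsilon$, from $1$ down to order $BT^{-1/\gamma}$. Chain the log-likelihood ratio along these nets, starting from $f^*$.

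A link at scale $\epsilon$ has sup norm $O(\epsilon)$ and $L^2$ norm $O(\epsilon\wedge\delta)$. By Lemma 5.1 and a union bound, its centered contribution is
$$\lessapprox(\epsilon\wedge\delta)\sqrt{(B/\epsilon)^\gamma/T}+\epsilon(B/\epsilon)^\gamma/T .$$
The first term is at most $\delta^{1-\gamma/2}\delta_B^{1+\gamma/2}$. The second is monotone in $\epsilon$, with endpoint values of order $\delta_B^{2+\gamma}$ and $\delta_B^{1+2/\gamma}$. The remainder after the last net is $O(\delta_B^{1+2/\gamma})$, since $\mu_T(1)\le C$. There are $O(\log T)$ scales. ∎

**Lemma 5.3.** *Let $v$ be a unit vector and $J\le T$. Let $\psi_1,\dots,\psi_J$ have disjoint supports, with $|\psi_j|\le1$ and $\|\psi_j\|_2^2\asymp1/J$. Outside an event of probability $\lessapprox1/J$,*
$$\sum_j|M(v\psi_j)|\gtrapprox\sqrt{J/T}.$$

*Proof.* Let $M_j(t)$ be the martingale with terminal value $TM(v\psi_j)$. By Lemma 5.1, $\max_jM_j(T)^2\lessapprox T/J$, both in expectation and with probability $1-O(1/T)$.

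The multinomial covariance matrix is uniformly positive definite. Hence Lemma 5.1 also gives $\sum_j[M_j]_T\ge cT$ with probability $1-O(1/T)$. Now
$$\sum_jM_j(T)^2-\sum_j[M_j]_T=2\sum_j\int_0^TM_j(t-)\,dM_j(t).$$
At most one $M_j$ jumps at each event, and $\max_jM_j(t)^2$ is a submartingale. So the right side has second moment at most $CT\,E\max_jM_j(T)^2\lessapprox T^2/J$.

By Chebyshev's inequality, $\sum_jM_j(T)^2\ge cT/2$ outside an event of probability $\lessapprox1/J$. Dividing by $\max_j|M_j(T)|$ finishes the proof. ∎

### 5.3 Proof of Theorem 2.1

(i) The claim is trivial if $a(B)\ge1/2$. Otherwise choose $f_0\in\mathfrak F(B)$ within $a(B)+1/T$ of $f^*$. Apply (5.3) to both sides of $\ell(\hat f)\ge\ell(f_0)-1/T$. Young's inequality and $R(f)\asymp\|f-f^*\|_2^2$ give the result.

(ii) We compare the best gain in the whole class with the best gain near $f^*$, as Chatterjee [4] does for convex least squares.

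Choose a dyadic $n$ with $n^d\le T\delta_B^2<(2n)^d$. Then $n^d\gtrsim T^{\gamma/(2+\gamma)}$, so with high probability Lemma 5.3 applies to all such $n$ at once. Put
$$w=\alpha e_1\sum_j\varsigma_j\psi(nz-j),\qquad \varsigma_j=\operatorname{sign}M\big(e_1\psi(n\cdot-j)\big),\qquad \alpha=\delta_B(\log T)^{-K_1}.$$
We have $n^{d/\gamma}\le B/\delta_B$. For large $K_1$, condition [A3] and Lemma 5.3 give
$$w\in\mathfrak N(B/C_0),\qquad M(w)-\mu_T(|w|^2)\ge3\alpha^2 .$$

Take $K_0\ge C_0$ and $f_0\in\mathfrak N(B/K_0)$ with $\|f_0-f^*\|_\infty\le2\delta_B(\log T)^{-K_0}$. Since $B\le B_T$, the number $\delta_B$ is at most a negative power of $T$. If $K_0$ is large in terms of $K_1$, then (5.3) gives $|\ell(f_0)|+\mu_T(|f_0-f^*|^2)\le\alpha^2$.

For large $T$ we have $f_0+w\in\mathfrak F(B)$, by [A2]. Thus (5.2) shows that every fit satisfies
$$\ell(\hat f)\ge2\alpha^2-1/T\ge\alpha^2 .$$
Apply (5.3) to $\hat f$ and use $R(\hat f)\ge0$. The term $\delta_B^{2+c_\gamma}$ is negligible, so $\|\hat f-f^*\|_2\gtrapprox\delta_B$.

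(iii) The competitor constructed at $B_T$ lies in every larger class. Hence $\ell(\hat f)\gtrapprox\delta_{B_T}^2\ge T^{-\eta}$. By (5.1), $\ell(\hat f)\le2\mu_T(|\hat f-f^*|)$. ∎

### 5.4 Proof of Theorem 3.2

Conditions [A1] and [A2] follow from Proposition 3.1(a) and (3.1).

For [A3], extend the sum of bumps $2\pi$-periodically and fix an integer $r>s(d)$. Jackson's theorem gives approximants of degree $2^jn$ and error $O(2^{-jr})$. Apply Proposition 3.1(b) to the first approximant and to the successive differences, and sum by (3.1).

The same telescoping applies to a periodic Hölder extension of $f^*$ in its $q$ variables. For every $q$, $\beta$ and $n\ge2$ it gives an $f$ with
$$\|f-f^*\|_\infty\le Cn^{-\beta},\qquad \kappa(f)\le Cn^{(s(q)-\beta)_+}\log^Cn . \tag{5.4}$$
Put $b=\beta/(s(q)-\beta)$. Then $a(B)\lessapprox B^{-b}$, and Theorem 2.1(i) gives (3.2).

For the reverse inequality, take a bump $\psi$ in $q$ variables and independent uniform signs. Set
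$$g(x)=\sum_{j\ge1}\alpha_j\sum_{k\in\{0,\dots,2^j-1\}^q}\varsigma_{jk}\psi(2^jx-k),\qquad \alpha_j=j^{-2}2^{-j\beta}.$$
This function is $\beta$-Hölder.

Condition on all levels except $j$. If $c$ is small, two sign vectors that place $g$ in the same $L^2$ ball of radius $c\alpha_j$ differ in at most a quarter of their entries. So each such ball has probability at most $\exp(-2^{jq}/8)$.

Let $B_j=\alpha_j2^{js(q)}j^{-K}$, which tends to infinity. A function in $\mathfrak N(B_j)$ is $B_j$-Lipschitz, so if it is within $L^2$ distance $1$ of $g$, its value at $0$ is $O(B_j)$. For large $K$ and $j$, Proposition 3.1(a) covers all such functions by a deterministic set of at most $\exp(2^{jq}/16)$ balls of radius $c\alpha_j/2$.

By the Borel–Cantelli lemma we can fix the signs so that, in $q$ variables,
$$\inf_{f\in\mathfrak N(B)}\|f-g\|_2\ge cB^{-b}\log^{-C}(2B)\qquad(B\ge1).$$

Fixing the other $d-q$ inputs of a network only changes its shifts. Moreover $\kappa(\hat f_c-\hat f_{c'})\le2B$. Integrating the last bound over those inputs gives $R(\hat f)\gtrapprox B^{-2b}$.

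If the condition in Theorem 2.1(ii) holds, we also have $R(\hat f)\gtrapprox\delta_B^2$. If it fails, then $\delta_B\lessapprox B^{-b}$. In both cases the reverse of (3.2) follows.

For $B<1$ the error is bounded away from zero. The two terms in (3.2) balance at the value (3.3), since $q^*=\gamma(d)s(q)$. The balancing radius is below $B_T$ for small $\eta$. ∎

### 5.5 Proof of Theorem 3.3

Write $z=(z_1,z')$. A network of cost at most $B$ has the form
$$f=b_0+\sum_ja_j\sigma(w_j\cdot z-b_j),\qquad |w_j|=1,\qquad \sum_j|a_j|\le B .$$
Conversely, every function of this form has cost at most $B$ after rescaling its neurons. So $\kappa$ is a seminorm, and $f^*\in\mathfrak F(1)$.

*Step 1: accurate networks have nearly aligned neurons.* Let $\delta=\|f-f^*\|_2$. For $\Delta\le1$, take a smooth probability density $k$ supported in $(1-\Delta,1)$ with $\|k'\|_2\le C\Delta^{-3/2}$. Integration by parts gives
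$$1-\Delta-C\Delta^{-3/2}\delta\le\int_Qk(z_1)\,v\cdot\partial_1f\,dz\le\sum_j|a_j|\big(1-\tfrac12|w_j'|^2\big).$$
Taking $\Delta=\delta^{2/5}$, we obtain
$$0\le\tfrac12\sum_j|a_j||w_j'|^2\le B-1+C\delta^{2/5}. \tag{5.5}$$
For $\delta>1$ this inequality is trivial.

*Step 2: an upper bound for the score.* Let $h\le\vartheta\le1$ be dyadic, with $J=h^{-1}(\vartheta/h)^{d-1}\le T$. Divide $Q$ into $J$ boxes of size $h\times(h/\vartheta)^{d-1}$. Let $\Pi$ be the $L^2$ projection onto the functions that are affine on each box.

Its range has an orthonormal basis of $O(J)$ functions of sup norm $O(\sqrt J)$. Applying Lemma 5.1 to this basis gives $|M(\Pi w)|\lessapprox\|w\|_2\sqrt{J/T}$ for all $w$.

For a neuron $\varphi=\sigma(w\cdot z-b)$ with $|w|=1$, put $\varrho=h(1+|w'|/\vartheta)$. Then
$$|\varphi-\Pi\varphi|\le C\varrho\,1\{|w\cdot z-b|\le C\varrho\}.$$
Lemma 5.1 and a $T^{-3}$-net of the parameters give $|M(a(\varphi-\Pi\varphi))|\lessapprox|a|\varrho^{3/2}T^{-1/2}$, uniformly over neurons and $a\in\mathbb R^m$.

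Sum this over the neurons of $f$ and of $f^*=b^*+v\int_0^1\sigma(z_1-b)\,db$, and use (5.5). With high probability, for $B\le K_0$ and $f\in\mathfrak N(B)$,
$$M(f-f^*)\lessapprox\delta\sqrt{\frac JT}+\frac{h^{3/2}}{\sqrt T}\Big\{1+\frac{(B-1)_++\delta^{2/5}}{\vartheta^2}\Big\}. \tag{5.6}$$
The bound passes to the closure by continuity.

Given $\vartheta$, choose a dyadic $h=h_\vartheta$ with $h^{2d+3}\asymp\vartheta^{2(d-1)}/T$. Then
$$\frac JT\asymp\frac{h^{3/2}}{\sqrt T}\asymp\frac{h^3}J\asymp r_\vartheta^2,\qquad r_\vartheta^2:=\vartheta^{\frac{3(d-1)}{2d+3}}\,T^{-\frac{d+3}{2d+3}}. \tag{5.7}$$
The equation $r_\vartheta=\vartheta^5$ has the solution $\vartheta_\circ=T^{-(d+3)/(17d+33)}$. Put $r=\vartheta_\circ^5$. The claimed rate is $r^2$. For $\vartheta_\circ\lessapprox\vartheta\le1$ and large $T$, we have $h_\vartheta\le\vartheta$ and $J\le T^{1-c}$.

*Step 3: a competitor made of tilted neurons.* Put $\Delta_*=\vartheta_\circ^2(\log T)^{-K}$, with $K$ to be chosen below. If $B\le1-\Delta_*$, then (5.5) gives $\delta\gtrapprox r$. If $K_0\le B\le B_T$, then Theorem 2.1(ii) gives $\delta\gtrapprox\delta_B\ge r$.

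For the remaining radii let $\Delta=\max(B-1,\Delta_*)$. Choose a dyadic $\vartheta$ with $c\Delta/4\le\vartheta^2\le c\Delta$, where $c$ is small, and let $h=h_\vartheta$.

Let $\psi_0\ne0$ be the $d$th derivative of a function in $C_c^\infty((0,1))$, with $|\psi_0|,|\psi_0''|\le1$. Let $\mathcal U=h\mathbb Z^{d-1}\cap[-\vartheta,\vartheta]^{d-1}$, so that $\#\mathcal U\asymp hJ$. Define
$$\phi_u(y)=\sum_j\varsigma_{uj}\psi_0(y/h-j),\qquad w_u(z)=\phi_u(z_1+u\cdot z'),\qquad w=\operatorname*{avg}_{u\in\mathcal U}w_u .$$
The sum runs over $j$ with $[jh,(j+1)h]\subset[1/4,1/2]$. Each sign is chosen so that its term contributes nonnegatively to $M(vw_u)$.

By Lemma 5.3 and Markov's inequality, outside an event of probability $\lessapprox h$, at least half of the $u$ satisfy $M(vw_u)\gtrapprox(Th)^{-1/2}$. Hence, with high probability for all the dyadic $\vartheta$ at once,
$$M(vw)\gtrapprox(Th)^{-1/2}. \tag{5.8}$$

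Next we show that averaging makes $w$ small. Take $\chi\in C_c^\infty(\mathbb R^d)$ with $\chi\ge1_Q$. For $u\ne\tilde u$ let $e=(\tilde u-u)/|\tilde u-u|$. The function $w_u$ is constant in the direction $(-u\cdot e,e)$. Integrating by parts $d$ times in that direction gives
$$\Big|\int\chi\,w_uw_{\tilde u}\,dz\Big|\le C(h/|u-\tilde u|)^d .$$
This is summable over a lattice of dimension $d-1$, so $\mu(w^2)\le C/(hJ)$.

Apply Lemma 5.1 to each product $w_uw_{\tilde u}$, with a union bound over the pairs and the $2^{O(1/h)}$ choices of signs. It gives $|\mu_T(w^2)-\mu(w^2)|\lessapprox(Th)^{-1/2}$. Since $(hJ)^2\asymp Th^5$,
$$\mu_T(w^2)\lessapprox1/(hJ). \tag{5.9}$$

Let $g_0(y)=\int_0^{1-2\Delta_*}\sigma(y-b)\,db$ and $f_0=b^*+vg_0(z_1)$. We claim that
$$f_0+\alpha h^2vw\in\mathfrak F(B)\qquad(0\le\alpha\le1).$$
Choose a smooth $\chi_1$ with $1_{[1/4,1/2]}\le\chi_1\le1_{[1/8,3/4]}$, and put $g_1(y)=\int\chi_1(b)\sigma(y-b)\,db$. The function $g_0(z_1)+\alpha h^2w$ is the sum of three terms.

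- The term $(g_0-g_1)(z_1)$ has cost at most $1-2\Delta_*-\int\chi_1$.
- The term $\operatorname{avg}_u(g_1+\alpha h^2\phi_u)(z_1+u\cdot z')$ has cost at most $(1+C\vartheta^2)\int\chi_1$. Indeed, $\chi_1+\alpha h^2\phi_u''\ge0$ and $\int\phi_u''=0$.
- The term $g_1(z_1)-\operatorname{avg}_ug_1(z_1+u\cdot z')$ is $O(\vartheta^2)$ in each $C^k$ norm near $Q$, because $\mathcal U$ is symmetric. By (5.10) below, its cost is $O(\vartheta^2)$.

The total is at most $1-2\Delta_*+C\vartheta^2\le B$ if $c$ is small. The sup-norm constraint holds for large $T$. This proves the claim.

*Step 4: the lower bound.* By (5.7)–(5.9), if $\alpha$ is a sufficiently large negative power of $\log T$, then
$$M(\alpha h^2vw)-\mu_T(\alpha^2h^4w^2)\gtrapprox r_\vartheta^2 .$$
Since $\|f_0-f^*\|_2^2\le C\Delta_*^5$, Lemma 5.1 gives
$$|\ell(f_0)|+\mu_T(|f_0-f^*|^2)\lessapprox\Delta_*^5+1/T .$$
The powers of $\log T$ hidden in these two bounds do not depend on $K$. On the other hand, $\Delta_*^5=r^2(\log T)^{-5K}$ and $r_\vartheta^2\gtrsim r^2(\log T)^{-K}$. Taking $K$ large and using (5.2), we get $\ell(\hat f)\gtrapprox r_\vartheta^2$ for every fit.

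Let $\delta=\|\hat f-f^*\|_2$. If $\delta\ge\Delta_*^{5/2}$, we are done. Otherwise the braces in (5.6) are bounded. Apply (5.6) with $h_\vartheta$ divided by a large power of $\log T$. Its second term is then less than half of our lower bound for $\ell(\hat f)$, and $\sqrt{J/T}\lessapprox r_\vartheta$ still holds. Since $\ell(\hat f)\le M(\hat f-f^*)$, we conclude that $\delta\gtrapprox r_\vartheta\gtrapprox r$.

*Step 5: the upper bound.* Take $B=1$. With $\vartheta\asymp\vartheta_\circ$, inequality (5.6) gives $M(f-f^*)\lessapprox\delta r+r^2$. We prove the same bound for $|(\mu_T-\mu)(U_f)|$.

Chain inside $\{f\in\mathfrak F(1):\|f-f^*\|_2\le\delta\}$, for dyadic $\delta\ge r$, over sup-norm scales $\epsilon\in[r,1]$. We have
$$|U_f-U_{\tilde f}|\le(|f-f^*|+|\tilde f-f^*|)\,|f-\tilde f| .$$
So a link has $L^2$ norm $O(\delta\epsilon)$ and sup norm $O(\epsilon)$. Here $\gamma=2d/(d+3)$, and
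$$1/T=r^{(17d+33)/(5d+15)}\le\min(r^2,r^{1+\gamma}).$$
By Lemma 5.1, each link contributes $\lessapprox\delta T^{-1/2}+\epsilon^{1-\gamma}/T\lesssim\delta r$.

For $\tilde f$ in the last net, Lemma 5.1 also gives $\mu_T(|\tilde f-f^*|)\lessapprox\delta+r^{-\gamma}/T\lesssim\delta$. The final remainder is therefore $\lessapprox\delta r$ as well.

Now (5.1) and $\ell(\hat f)\ge-1/T$ give $R(\hat f)\lessapprox r\|\hat f-f^*\|_2+r^2$. Hence $R(\hat f)\lessapprox r^2$. ∎

### 5.6 Proof of Proposition 3.1(b)

Write $\kappa_l$ for the cost with $l$ hidden layers. For scalar functions $\kappa_{l+1}\le\kappa_l$, since $g=\sigma(g+C)-C$ on $Q$.

*One hidden layer.* We use the Radon representation, as in [8]. Let $\nu$ be the probability measure on $S^{d-1}\times[-\sqrt d,\sqrt d]$ proportional to
$$\Big(\text{surface measure}+\sum_j\delta_{e_j}\Big)\otimes\big(\text{Lebesgue measure}+\delta_{-\sqrt d}\big).$$
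Let $\|g\|_\nu$ be the infimum of $\|a\|_{L^2(\nu)}$ over the representations $g=\text{const}+\int a(\omega,b)\sigma(\omega\cdot z-b)\,d\nu$ on $Q$.

For $g\in C_c^\infty(\mathbb R^d)$, Fourier inversion gives $g(z)=\int g_\omega(\omega\cdot z)\,d\omega$, where
$$g_\omega(y)=(2\pi)^{-d}\operatorname{Re}\int_0^\infty\hat g(\rho\omega)e^{i\rho y}\rho^{d-1}d\rho .$$
By Plancherel's theorem, $\int\|g_\omega\|_{H^2}^2\,d\omega\le C\|g\|^2_{H^{(d+3)/2}}$. Taylor's formula for $g_\omega$ at $-\sqrt d$ then yields
$$\kappa_1(g)\le C\|g\|_\nu\le C\|g\|_{H^{(d+3)/2}} . \tag{5.10}$$
For a trigonometric polynomial of degree $n$, a smooth cutoff and Bernstein's inequality give $\|g\|_\nu\le Cn^{s_1}\|g\|_\infty$. If it depends on a single coordinate, Taylor's formula gives directly $\|g\|_\nu\le Cn^2\|g\|_\infty$.

*Products.* Suppose that $g=E[A\,u_0\cdots u_d]$ is a finite average with $\|u_j\|_\infty\le1$. By (5.10), multiplication on $[-1,1]^{d+1}$ has finite cost with one hidden layer. So, up to a constant, $g$ is a uniform limit of sums $\sum_ic_i\sigma(v_i)$ with $\sum|c_i|\le CE|A|$. Each $v_i$ is an affine combination of $u_0,\dots,u_d$ with bounded coefficients.

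For the path cost, if $\kappa_{l-1}(u_j)\le K$, it follows that $\kappa_l(g)\le CKE|A|$.

For weight decay, $\|u_j\|_\nu\le K$ implies $\kappa_2(g)\le CKE|A|$. To see this, discretize $\nu$ into masses $\nu_k$ at points $(\omega_k,b_k)$. Let $a_{ik}$ be the cell averages of the density representing $v_i$. Use the weights $\sqrt{\nu_k}\,\omega_k$, $\sqrt{|c_i|\nu_k}\,a_{ik}$ and $\operatorname{sign}(c_i)\sqrt{|c_i|}$ in the three matrices. The product of their Frobenius norms is at most $CK\sum|c_i|$.

*Modulation.* Let $g=\sum_\xi c_\xi e^{i\xi\cdot z}$ have degree $n$ and $\|g\|_\infty=1$, and let $1\le k\le n$. Dividing the frequencies by $k$ with remainder gives
$$g=\sum_{|\omega|_\infty\le\lceil n/k\rceil}g_\omega e^{ik\omega\cdot z},\qquad g_\omega=\sum_{\zeta\in\{0,\dots,k-1\}^d}c_{k\omega+\zeta}e^{i\zeta\cdot z}.$$
For fixed $z$, the $g_\omega(z)$ are the Fourier coefficients at $k\omega$ of $y\mapsto g(y)\sum_\zeta e^{i\zeta\cdot(z-y)}$. Averaging this function over translations by $(2\pi/k)\{0,\dots,k-1\}^d$ preserves those coefficients. The usual bound on the Dirichlet kernel shows that the average is $O(\log^d(2k))$. Bessel's inequality now gives $\sum_\omega|g_\omega(z)|^2\le C\log^{2d}(2k)$.

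Take independent uniform signs $\varsigma^j_a$ and put
$$G_0=\sum_\omega\varsigma^1_{\omega_1}\cdots\varsigma^d_{\omega_d}g_\omega,\qquad G_j=\sum_{|a|\le\lceil n/k\rceil}\varsigma^j_ae^{ikaz_j}\quad(1\le j\le d).$$
Then $g=E[G_0G_1\cdots G_d]$.

A polynomial of degree $d$ in independent signs has $L^\rho$ norm at most $(\rho-1)^{d/2}$ times its $L^2$ norm [12, Theorem 9.21]. Apply this with $\rho\asymp\log(2n)$ on a grid of $O(n^d)$ points, which controls the sup norms. Hölder's inequality gives
$$E\prod_{j=0}^d\|G_j\|_\infty\le C(n/k)^{d/2}\log^C(2n).$$

The factor $G_0$ has degree less than $k$. Each other factor has degree at most $2n$ and depends on one coordinate. Normalize the factors, split them into real and imaginary parts, and use the product bound. This gives
$$\kappa_l(g)\le C(n/k)^{d/2}\big(k^{s_{l-1}}+n^2\big)\log^C(2n).$$
The bound holds for $l=2$ under weight decay, and inductively for all $l\ge2$ under the path cost. The choice $k=\lceil n^{2/s_{l-1}}\rceil$ gives the exponent $2+d/2-\gamma_{l-1}=s_l$. ∎

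### 5.7 Proof of Proposition 3.1(a)

The proof combines Dudley's nets for convex functions [5] with Maurey's sampling [15]. Removing a locally affine part before sampling goes back to Bourgain and Lindenstrauss [3].

**Lemma 5.4.** *Let $\Gamma\subset Q$ be finite and $0<h\le1$. There is a set of at most $\exp\{Ch^{-d}\log(2/h)\}$ linear operators $\mathsf P$ on $\mathbb R^\Gamma$ with the following properties.*

*(i) $\mathsf P$ annihilates affine functions, and $\|\mathsf Pu\|_\infty\le C\min\{\|u\|_\infty,h\operatorname{Lip}u\}$. The function $u-\mathsf Pu$ depends only on the values of $u$ at $O(h^{-d})$ nodes.*

*(ii) Given finitely many convex $1$-Lipschitz functions $V_j$ on $\mathbb R^d$ and weights $\omega_j\ge0$ with $\sum\omega_j\le1$, some $\mathsf P$ in the set satisfies $\sum_j\omega_j|\mathsf PV_j|\le Ch^2$ on $\Gamma$.*

*Proof.* Normalize $V_j(0)=0$ and select subgradients $\nabla V_j$. Put $V=\sum\omega_jV_j$ and $\nabla V=\sum\omega_j\nabla V_j$. Choose $O(h^{-d})$ points $y_i\in\Gamma$ whose images under $z\mapsto z+\nabla V(z)$ form an $h$-net of the image of $\Gamma$. Let $t_i$ be the tangent plane of $V$ at $y_i$.

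By monotonicity of $\nabla V$, each $z\in\Gamma$ has an index $i$ with $|z-y_i|\le h$ and
$$V(z)-t_i(z)\le(\nabla V(z)-\nabla V(y_i))\cdot(z-y_i)\le h^2 .$$
Round $y_i$ to accuracy $h$ and $t_i$ to accuracy $h^2$. Assign $z$ to the first index that maximizes the rounded $t_i(z)$, among those whose rounded $y_i$ is within $2h$ of $z$. The cells have diameter at most $4h$, and $0\le V-t_i\le3h^2$ on cell $i$. They depend only on the rounded data, which gives the stated count.

In each cell choose a simplex of maximal volume in its affine hull, with vertices $z_a$ in the cell. By Cramer's rule, the barycentric coordinates satisfy $|\theta_a(z)|\le1$ on the cell. Set
$$\mathsf Pu(z)=u(z)-\sum_a\theta_a(z)u(z_a).$$
Property (i) follows.

For (ii), let $\tilde V_j\ge0$ be $V_j$ minus its tangent plane at $y_i$. On cell $i$ we have $|\mathsf PV_j(z)|\le\tilde V_j(z)+\sum_a\tilde V_j(z_a)$, and $\sum_j\omega_j\tilde V_j=V-t_i$. ∎

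A *unit function* of depth $l$ is a scalar network $g$ with $l$ hidden layers, cost at most $1$ and $|g(0)|\le\sqrt d$. For the path cost, a *family* is any finite list of unit functions. For weight decay, its members must also have the form $g_k=w_k\cdot\phi+b_k$, with $|w_k|\le1$. Here $\phi$ is a common last hidden layer, built from matrices of Frobenius norm at most $1$.

Normalize the neurons in the last hidden layer. For a weight-decay family, or a one-member path family, this gives on $Q$
$$g_k=\text{const}+\sum_j\rho_ja_{kj}\sigma(u_j),\qquad \sum_j\rho_j=1,\qquad \sum_j\rho_ja_{kj}^2\le1, \tag{5.11}$$
where $\rho_j\ge0$ and $(u_j)$ is a family of depth $l-1$. For weight decay, $\rho_j$ is the squared norm of row $j$ of $W_{l-1}$. For the path cost, it is the total weight of the paths through neuron $j$. A null term makes the $\rho_j$ sum to one. We can arrange $|u_j(0)|\le\sqrt d$, because clipping a larger shift changes $\sigma(u_j)$ on $Q$ only by a constant.

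We have $\sigma(V-\tilde V)=\max(V,\tilde V)-\tilde V$. By induction with (5.11), every unit function $u$, and also $\sigma(u)$, is therefore a difference of two convex $1$-Lipschitz functions.

An *$(A,D)$-code at $(\epsilon,\tau)$* is a set of at most $e^A$ books, each containing at most $e^D$ functions, with the following property. For every family and every probability vector on its members, some book approximates within $\epsilon$, in the sup norm, all members outside a set of mass at most $\tau$. Applied to one-member families with $\tau<1$, a code bounds the entropy by $A+D$. In the rest of this subsection, $\lessapprox$ hides powers of $\log(2/\tau)$.

**Lemma 5.5.** *Let $0<\tau\le\epsilon\le1/2$ and $\epsilon\le h\le1$, and let $c>0$ be a small constant. Suppose that depth $l-1$ has an $(A_\delta,D_\delta)$-code at $(\delta,c\tau^3)$ for each dyadic $\delta\in[c\epsilon,1/2]$. Put*
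$$n_\delta=1+\epsilon^{-2}\min(\delta^2,\delta h^2,h^3).$$
*Then the families (5.11) have a code at $(\epsilon,\tau)$ with*
$$A\lessapprox\sum_\delta\{A_\delta+n_\delta(1+D_\delta)\},\qquad D\lessapprox h^{-d}+h^3\epsilon^{-2}.$$

*Proof.* At the price of doubling the errors, assume that all given codewords are unit functions. At each of the $H$ dyadic scales, choose a book for $(u_j)$ and $\rho$. Call $j$ bad if one of these books misses $u_j$. For good $j$ let $u_j^\delta$ be its approximant. Put $u_j^\delta=0$ if $j$ is bad or $\delta=1$, and let
$$\Delta_j^\delta=\sigma(u_j^\delta)-\sigma(u_j^{2\delta}).$$

Set $\tilde a_{kj}=0$ if $j$ is bad or $|a_{kj}|>1/(c\epsilon)$. Otherwise round $a_{kj}$ towards zero to a multiple of $c\epsilon$. The bad indices have mass at most $Hc\tau^3$. By the Cauchy–Schwarz inequality,
$$g_k=\text{const}+\sum_\delta\sum_j\rho_j\tilde a_{kj}\Delta_j^\delta+O(c^{1/4}\epsilon).$$

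Let $\Gamma$ be a grid of mesh $c\epsilon$. Each $\Delta_j^\delta$ is a signed sum of four convex $1$-Lipschitz functions. For each $k$, apply Lemma 5.4 to all of these, with weights $\rho_j\tilde a_{kj}^2/(4H)$. The resulting operator $\mathsf P_k$ satisfies
$$\sum_j\rho_j\tilde a_{kj}^2|\mathsf P_k\Delta_j^\delta|\le CHh^2,\qquad |\mathsf P_k\Delta_j^\delta|\le C(\delta\wedge h).$$
So if $j$ is drawn from $\rho$, the variable $\tilde a_{kj}\mathsf P_k\Delta_j^\delta(z)$ has second moment at most $CH\min(\delta^2,\delta h^2,h^3)$.

At scale $\delta$, draw $O(\log(2/\tau))$ independent groups of $O(H^3c^{-2}n_\delta)$ indices from $\rho$. Use the same draws for every $k$. By Chebyshev's and Hoeffding's inequalities, the median of the group means estimates $\sum_j\rho_j\tilde a_{kj}\mathsf P_k\Delta_j^\delta(z)$ within $c\epsilon/H$. For each $k$, this holds for all $\delta$ and all $z\in\Gamma$ with probability at least $1-\tau$. By Fubini's theorem, some draw works for all $k$ outside a set of mass at most $\tau$.

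The new book is specified by the old books and by the codewords $u_j^\delta,u_j^{2\delta}$ of the sampled indices. Since $n_\delta\le n_{2\delta}$, this gives the bound on $A$.

A word in the book is specified by $\mathsf P_k$, the rounded values of $g_k$ at the nodes, and the sampled coefficients $\tilde a_{kj}$. This gives the bound on $D$. These data determine both $g_k-\mathsf P_kg_k$ and $\mathsf P_kg_k$ on $\Gamma$ within $O(c^{1/4}\epsilon)$. Extend to $Q$ by nearest grid points and take $c$ small. ∎

*Completion of the proof.* For $d\le2$, apply Lemma 5.4 with $h\asymp\sqrt\epsilon$ to the two convex parts of $g$, and round its values at the nodes. This gives the exponent $d/2$ at every depth.

At depth $0$ there are codes with $A=0$ and $D\lessapprox1$. Lemma 5.5 with $h=\epsilon^{1/s_1}$ then gives the exponent $\gamma_1$ at depth $1$, for every $d$.

Now let $d\ge3$, so that $1\le\gamma_1\le\gamma_2\le\dots<2$. For $1\le\gamma\le2$ we have $\min(\delta^2,\delta h^2)\le\delta^\gamma h^{4-2\gamma}$, and hence
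$$n_\delta\delta^{-\gamma}\lesssim\epsilon^{-\gamma}+\epsilon^{-2}h^{4-2\gamma}. \tag{5.12}$$

For the path cost, use induction with $A_\delta=0$ and $D_\delta\lessapprox\delta^{-\gamma_{l-1}}$. Take $h=\epsilon^{1/s_l}$. Since $4-2\gamma_{l-1}=2s_l-d$, Lemma 5.5 and (5.12) give $A+D\lessapprox h^{-d}=\epsilon^{-\gamma_l}$.

For weight decay we prove more. At every depth, for all $\tau\le\epsilon\le1/2$ and all real $n\ge1$, there is a code with
$$A\lessapprox n(\epsilon\sqrt n)^{-\gamma_2},\qquad D\lessapprox\epsilon^{-\gamma_1}+(\epsilon\sqrt n)^{-\gamma_2}. \tag{5.13}$$
This is clear at depth $0$. The bound on $A$ increases with $n$, so in the induction step we may assume $(\epsilon\sqrt n)^{-\gamma_2}\ge\epsilon^{-\gamma_1}$.

Take $h=(\epsilon\sqrt n)^{1/s_2}$. Then $h^3\epsilon^{-2}\le h^{-d}=(\epsilon\sqrt n)^{-\gamma_2}$, which gives the bound on $D$. At scale $\delta$, use the induction hypothesis with $n=n_\delta$:
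$$A_\delta+n_\delta(1+D_\delta)\lessapprox n_\delta\delta^{-\gamma_1}+n_\delta^{1-\gamma_2/2}\delta^{-\gamma_2}.$$
By (5.12), the first term is $O(nh^{-d})$. Since $n_\delta\lesssim(\delta/\epsilon)^2$ and $\gamma_2\ge1$, the second is $O(\epsilon^{-\gamma_2})$, and $\epsilon^{-\gamma_2}\le nh^{-d}$. This proves (5.13). Taking $n=1$ and $\tau=\epsilon$ gives the exponent $\gamma_2$. ∎
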